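# Covering Every Conservative Margin: How Many Features Does a Zero-Violation Policy Class Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative methods for constrained Markov decision processes (CMDPs) remove constraint violation by raising the thresholds by a margin. The policy class must then contain a good policy for the tightened problem. Bai, Bedi and Aggarwal (2023) secure this by assuming that the class approximates every stationary policy. We study how large a log-linear class has to be when its features may be designed for the CMDP but must give a feasible, $\epsilon$-optimal policy at every margin.

Let $H=1/(1-\gamma)$. With one constraint, the worst-case number of features is $\Theta(\min\{|\mathcal S|,\sqrt{H/\epsilon}\})$. With a fixed number $m$ of independent margins it is $\tilde\Theta((H/\epsilon)^{m/2})$, and the upper bound holds for any number of states, actions and constraints. This lower bound uses only two decisions and extends to mixtures of policies and to neural heads. For a common margin on many constraints, we show that the logarithmic factor is also necessary.

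## 1 Introduction

Large CMDPs are usually solved over a parametrized policy class. The conservative natural policy gradient primal-dual algorithm (C-NPG-PDA) of Bai, Bedi and Aggarwal (2023) obtains zero violation by replacing $J_{g^i}\ge0$ with $J_{g^i}\ge\kappa$. The margin $\kappa$ depends on the sample budget and on the bias of the class, so the class is chosen before the margin.

Their analysis uses the fact that the class nearly attains the optimum of the tightened problem. They derive it from their Assumption 5, under which every stationary policy is within $\epsilon_{bias2}$ of the class, entry by entry. They list the simplification or removal of this assumption as an open direction.

For log-linear policies, a small $\epsilon_{bias2}$ forces a tabular class (Lemma 1). At the other extreme, a known margin needs only one feature, the logarithm of a good policy. We ask about the requirement in between:

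*How many features does a policy class need in order to contain a feasible, near-optimal policy at every conservative margin of a given CMDP?*

The features may depend on the whole CMDP, so our lower bounds apply to any method of learning them. The contributions are as follows.

- We construct classes whose size **does not depend on the number of states or actions**. One constraint needs $O(\sqrt{H/\epsilon})$ features. A common margin on any number of constraints costs one more logarithmic factor, and $m$ margins need $\tilde O((H/\epsilon)^{m/2})$ features.
- We prove that the exponent $m/2$ is optimal. If actions do not affect transitions, $I+1$ features suffice for $I$ constraints. Two consecutive decisions already make the requirement exponential in $m$.
- For a common margin and a small Slater constant $\varphi$, we determine the exact order, including the logarithm.

| Approach | Setting | Number of features | Lower bound |
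|---|---|---|---|
| Assumption 5 of Bai et al. (2023) | $\epsilon_{bias2}<1/(2A)$ | $S(A-1)$ | |
| Feinberg and Shwartz (1996) with Montúfar et al. (2015) | any | $2(S+I)$ | |
| One policy per grid point | $m$ margins | $(6H/\epsilon)^m$ | |
| **This work**, Theorems 1 and 2 | one constraint | $O(\min\{S,\sqrt{H/\epsilon}\})$ | matching |
| **This work**, Theorems 1 and 2 | fixed $m$, any $I$ | $\tilde O((H/\epsilon)^{m/2})$ | matching up to logarithms |
| **This work**, Theorems 1 and 3 | $m=1$, any $I$, small $\varphi$ | $O(\min\{H/\epsilon,\sqrt{H/\epsilon}\log(H/\varphi)\})$ | matching |

*Table 1: Log-linear classes that cover every margin, with $S$ states, $A$ actions and $I$ constraints. Lemma 1 derives the first three rows.*

## 2 Related Work

**Policy gradient for CMDPs:** Paternain et al. (2019) bound the duality gap of classes that approximate all policies. The guarantees of Ding et al. (2020), Bai et al. (2023), Mondal and Aggarwal (2024) and Lu et al. (2026) for restricted classes hold up to an approximation error, which is taken as given. We study how fast the unavoidable part of that error can decay with the dimension.

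**Low-dimensional policy classes:** A CMDP has an optimal policy that uses at most $I$ actions more than a deterministic one (Ross 1989; Feinberg and Shwartz 1996). Montúfar, Ghazi-Zahedi and Ay (2015) give a log-linear class of dimension $2(S+k)$ whose closure contains all policies with $k$ extra actions. Matschke, Pfeifle and Pilaud (2011) reach dimension $S+2k+1$ in the corresponding polytope problem. These are the closest results we know, and their dimension grows with $S$.

**Approximating Pareto fronts:** Small approximate Pareto sets are studied by Papadimitriou and Yannakakis (2000) and Diakonikolas and Yannakakis (2008). The exponent $m/2$ is classical in polytope approximation (Dudley 1974; Bronshtein and Ivanov 1975), from which we borrow the idea of indexing a convex surface by point plus normal. Those results count the policies needed when one may randomize between whole policies. They give no upper bound on features, because mixing policies is not linear in the logits. They give no lower bound either, because a few features can represent infinitely many policies.

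**Combining logits:** A linear combination of the logits of fixed experts is a log-linear class with tailored features. It is exact for regularized one-step problems (Shi et al. 2024), but needs a correction in sequential ones (Hunt et al. 2019). Our bounds quantify how many experts the sequential case requires.

## 3 Problem Formulation

Consider a CMDP $(\mathcal S,\mathcal A,P,r,g,\gamma,\rho)$ with $S=|\mathcal S|$ and $A=|\mathcal A|$ finite but arbitrarily large. The reward $r$ takes values in $[0,1]$, and the constraint functions $g^1,\dots,g^I$ take values in $[-1,1]$. For a function $h$, put
$$J_h(\pi)=\mathbf E\sum_{t\ge0}\gamma^th(s_t,a_t),\qquad s_0\sim\rho .$$

**Assumption 1 (Slater condition).** There are $\varphi\in(0,H]$ and a policy with $J_{g^i}\ge\varphi$ for all $i$.

A map $\iota:[I]\to[m]$ assigns one of $m$ margins to each constraint. The conservative problem has value
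$$v(\kappa)=\max\{J_r(\pi):J_{g^i}(\pi)\ge\kappa_{\iota(i)}\ \ \forall i\}.$$
The common margin of C-NPG-PDA is the case $m=1$, and independent margins are the case $m=I$.

Fix $\epsilon\in(0,H]$. A policy is *acceptable at $\kappa$* if it satisfies these constraints exactly and has $J_r\ge v(\kappa)-\epsilon$. A feature map $\Phi:\mathcal S\times\mathcal A\to\mathbb R^d$ defines the policies
$$\pi_\theta(a|s)\propto\exp(\theta\cdot\Phi(s,a)),\qquad\theta\in\mathbb R^d .$$

**Definition 1.** $d_\epsilon$ is the least $d\ge1$ for which some $\Phi$ has an acceptable $\pi_\theta$ at every $\kappa\in[0,\varphi/2]^m$.

Some restriction on the parametrization is needed for the question to make sense, since otherwise one could take $\theta=\kappa$. The following baselines are elementary or follow from known results.

**Lemma 1.**

(a) $d_\epsilon\le2(S+I)$.

(b) $d_\epsilon\le(6H/\epsilon)^m$.

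(c) If $P(\cdot|s,a)$ does not depend on $a$, then $d_\epsilon\le I+1$.

(d) A log-linear class that approximates every policy with entrywise error below $1/(2A)$ has $d\ge S(A-1)$.

All proofs are in the appendices.

## 4 Proposed Approach

### 4.1 Occupancy Measures and Properties

Let $\mathcal Q$ be the polytope of occupancy measures $q(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. Each has total mass $H$, and $J_h=\langle h,q\rangle$. Each $q\in\mathcal Q$ is generated by any policy proportional to $q$ on the visited states, and the vertices of $\mathcal Q$ come from deterministic policies (Altman 1999). We normalize by
$$\alpha=\frac\epsilon H,\qquad u(x)=\frac{v(\varphi x)}H,\qquad \operatorname{viol}(q,x)=\max_i\Big(x_{\iota(i)}-\frac{\langle g^i,q\rangle}{\varphi}\Big)_+ .$$
On $(-\infty,1]^m$, the function $u$ is concave, nonincreasing and $[0,1]$-valued.

**Lemma 2.** For $x\in[0,3/4]^m$ and $q\in\mathcal Q$,
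$$u(x)\ge\langle r,q\rangle/H-4\operatorname{viol}(q,x).$$
In particular, $u(x)\ge u(x-\sigma\mathbf 1)-4\sigma$ for $\sigma\ge0$.

**Lemma 3.** Let $q\in\mathcal Q$, and let $\pi(a|s)\propto b(s,a)$ with $b>0$. If $|h|\le1$, then $|J_h(\pi)-\langle h,q\rangle|\le2H\|b-q\|_1$.

With one constraint, it is enough to represent segments between deterministic policies.

**Lemma 4.** Let $q,q'$ be the occupancy measures of two deterministic policies. There are three features such that every point of $[q,q']$ is a limit of occupancy measures of the class.

### 4.2 Smoothed Proximal Features

With more constraints, optimal occupancy measures mix many policies, and their logarithms can be singular in $\kappa$. We therefore average them. Averaging over a window of width $\delta$ in the margin can lose order $\delta$ at a kink of $u$. Averaging in the multiplier can lose order $\delta$ on a flat piece. Averaging in a weighted *sum* of margin and multiplier loses only order $\delta^2$.

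Define the exact penalty
$$\Psi(q,x)=\langle r,q\rangle/H-8\operatorname{viol}(q,x),\qquad U(x)=\max_{q\in\mathcal Q}\Psi(q,x).$$
For $z\in\mathbb R^m$, let
$$x_z=\arg\max_x\Big\{U(x)-\frac{\|x-z\|_2^2}{2m}\Big\}.$$
Let $q_z$ be the maximizer of $\Psi(\cdot,x_z)$ with least Euclidean norm, which is a Borel function of $z$. Set
$$\delta=\frac{\sqrt\alpha}2,\qquad \eta=\frac{\epsilon\varphi}{96H^3},\qquad p=\lceil\log_2(1/\eta)\rceil .$$

**Algorithm 1: Smoothed Proximal Features**

1. Let $\xi\in\mathbb R^m$ have independent coordinates with density $k(t)=1/(\pi\cosh t)$. Put $\bar q(z)=\mathbf E\,q_{z+\delta\xi}$.
2. Put $F_{s,a}(z)=\log\big(\bar q(z)(s,a)+\eta H/(SA)\big)$.
3. Let $\mathcal C$ be the set of points $c\in\frac{\delta}{8m}\mathbb Z^m$ with $c\ge0$ and $\|c\|_1\le9m$.
4. Output as $\Phi(s,a)$ all Taylor coefficients of $F_{s,a}$ of total degree at most $p$, at all $c\in\mathcal C$.

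## 5 Approximation Rate Results

### 5.1 Upper Bounds

The first lemma shows that the smoothed family still reaches every margin. The second shows that its logits lie close to the span of the features.

**Lemma 5.** For every $x\in[0,1/2]^m$ there is $z\ge0$ with $\|z\|_1\le9m$ such that
$$\langle r,\bar q(z)\rangle/H\ge u(x)-\tfrac34\alpha,\qquad \langle g^i,\bar q(z)\rangle/\varphi\ge x_{\iota(i)}+\tfrac1{16}\alpha\quad\forall i .$$

**Lemma 6.** For every $z\ge0$ with $\|z\|_1\le9m$, there is $\theta$ with $|\theta\cdot\Phi(s,a)-F_{s,a}(z)|\le\eta$ for all $(s,a)$.

**Theorem 1.** Every CMDP that satisfies Assumption 1 has
$$d_\epsilon\le\Big(1100\,(m+p)\sqrt{H/\epsilon}\Big)^m,\qquad p=\Big\lceil\log_2\frac{96H^3}{\epsilon\varphi}\Big\rceil .$$
If $I=1$, then $d_\epsilon\le41\sqrt{H/\epsilon}$.

**Remark 1.** Take $m=1$. Mixing with the Slater policy gives $v(0)-v(\kappa)\le H\kappa/\varphi$. Within our class, tightening by any $\kappa\le\varphi/2$ therefore costs at most $\epsilon+H\kappa/\varphi$. This is the conclusion of Lemma 7 of Bai et al. (2023), with $\epsilon$ in place of $H^2\epsilon_{bias2}$. It uses $\tilde O(\sqrt{H/\epsilon})$ features and does not need their Assumption 5.

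### 5.2 Lower Bounds

A *mixture* draws a policy from the class once and then follows it. The averaged guarantee of C-NPG-PDA concerns such a mixture.

**Theorem 2.** Let $\gamma\ge1/2$, $m\ge1$ and $\varphi\in(0,H]$. Let $N$ be an integer with $1\le N\le\lceil(H/(1100\epsilon))^{m/2}\rceil$.

(a) There is a CMDP satisfying Assumption 1, with $I=m$ constraints, $4N+1$ states and deterministic transitions, for which $d_\epsilon>N/200$. Only the first two actions affect its payoffs.

(b) Allow logits $f_\theta(\Phi(s,a))$, where $\Phi(s,a)\in\mathbb R^d$ and $f_\theta$ is any ReLU network with $L$ hidden layers of width at most $W$. On a variant with more states, acceptability at every margin requires
$$2d(L+1)\log(2NW+1)\ge N/18-\log4 .$$

Both bounds remain true if mixtures are allowed.

**Remark 2.** For one constraint and $\gamma\ge1/2$, Lemma 1(a) and Theorems 1 and 2 give the worst-case order $\Theta(\min\{S,\sqrt{H/\epsilon}\})$. In large state spaces, the best $d$-feature class thus has worst-case error $\Theta(H/d^2)$.

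**Remark 3.** Take $N=200d$. On the resulting CMDP, every $d$-feature class has a margin at which each mixture is infeasible or loses more than $H(200d)^{-2/m}/1100$. No algorithm or sample size removes this floor. It stays a constant fraction of $H$ until $d$ is exponential in $m$.

For one constraint, Theorem 1 does not involve $\varphi$. For a common margin on many constraints, that dependence is necessary.

**Theorem 3.** Let $m=1$ and $\varphi/H\le(\epsilon/H)^{12}$. There is a one-state CMDP satisfying Assumption 1, with $O(\sqrt{H/\varphi})$ constraints, for which
$$d_\epsilon\ge\Big\lfloor\frac1{3000}\min\Big\{\frac H\epsilon,\ \sqrt{\frac H\epsilon}\,\log\frac H\varphi\Big\}\Big\rfloor .$$

**Remark 4.** If also $\varphi\le1$, then $H^3/(\epsilon\varphi)\le(H/\varphi)^3$. In that case Theorem 3 matches the smaller of the bounds in Theorem 1 and Lemma 1(b), up to a universal constant.

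## 6 Conclusion

A policy class can serve every conservative margin without approximating every policy, and its size need not grow with the state or action space. The size is governed by the number of independent margins, each of which costs a factor of about $\sqrt{H/\epsilon}$.

These results concern representation. The features are built from the model, and we do not claim that they satisfy the Fisher and transfer-error assumptions used to prove convergence of natural policy gradient. Outside the regimes of Remarks 2 and 4, our bounds differ by a factor $(O(m+p))^m$. Closing this gap and learning the features from samples remain open.

## Appendix A: Proofs of the Basic Lemmas

### A.1 Proof of Lemma 2

Let $\nu=\operatorname{viol}(q,x)$. Mix $q$ with the Slater occupancy measure, giving the latter weight $t=\nu/(\nu+1/4)\le4\nu$. Since $t(1-x_j)\ge t/4=(1-t)\nu$ for all $j$, the mixture is feasible at $\varphi x$. Its normalized reward is at least $\langle r,q\rangle/H-t$. For the second claim, take $q$ optimal at $\varphi(x-\sigma\mathbf 1)$. ∎

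### A.2 Proof of Lemma 1

(a) At margin $\varphi(x+\frac\alpha8\mathbf 1)$, some optimal policy has at most $I$ extra actions (Feinberg and Shwartz 1996). It lies in the closure of the $2(S+I)$-dimensional class of Montúfar et al. (2015, Section 5). By Lemma 2, every sufficiently close policy is acceptable at $\varphi x$.

(b) Round $x\in[0,1/2]^m$ up to $x'\in\frac\alpha8\mathbb Z^m$. There are at most $(6/\alpha)^m$ possible points $x'$. For each, take an optimal policy at $\varphi(x'+\frac\alpha{16}\mathbf 1)$, perturb it slightly to have full support, and use its logarithm as one feature. Lemma 2 shows that this policy is acceptable at $\varphi x$.

(c) The state occupancy does not depend on the policy. Add $\tau$ times the discounted policy entropy to the objective. By strong duality, the constrained maximizer is proportional to $\exp((r+\lambda\cdot g)/\tau)$ on the visited states, for some $\lambda\ge0$. It is feasible and loses at most $\tau H\log A$. So the features $(r,g^1,\dots,g^I)$ suffice.

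(d) If $d<S(A-1)$, there is a nonzero table $w$ with $\sum_aw(s,a)=0$ for all $s$ and $\sum_{s,a}w(s,a)\Phi(s,a)=0$. Hence
$$\sum_{s,a}w(s,a)\log\big(2A\,\pi_\theta(a|s)\big)=0\qquad\text{for all }\theta .$$
Let $\pi'$ be uniform on the positive entries of each nonzero row of $w$. If $\|\pi_\theta-\pi'\|_\infty<1/(2A)$, every term with $w(s,a)\ne0$ is positive, a contradiction. ∎

### A.3 Proof of Lemma 3

Let $D=Q_h^\pi-V_h^\pi$, so $|D|\le2H$. The performance difference identity gives $\langle h,q\rangle-J_h(\pi)=\langle D,q\rangle$. Since $\pi\propto b$, we have $\langle D,b\rangle=0$. The difference therefore equals $\langle D,q-b\rangle$. ∎

### A.4 Proof of Lemma 4

Let $\pi'$ be the deterministic policy of $q'$, and let $E$ be the support of $q+q'$. Use the features
$$\mathbf 1[a=\pi'(s)],\qquad \mathbf 1_E\log(q+q'),\qquad\mathbf 1_E ,$$
where the second is zero off $E$. For $t\in(0,1)$, take $\theta=(\log\frac t{1-t},1,T)$ and let $T\to\infty$.

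At a state with one action in $E$, that action has limiting probability one. At a state with two, their odds are $(1-t)q:tq'$. The limit policy is thus proportional to $(1-t)q+tq'$ on the visited states, and generates that measure. Occupancy measures are continuous in the policy, and the endpoints follow by letting $t\to0,1$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Proof of Lemma 5

The function $\Psi$ is jointly concave. So $U$ is concave, and it is also nonincreasing and $8$-Lipschitz in $\|\cdot\|_\infty$. Put $y_z=(z-x_z)/m$. By the optimality condition for $x_z$, the vector $-y_z$ is a supergradient of $U$ at $x_z$. Consequently
$$y_z\in Y:=\{y\ge0:\|y\|_1\le8\}.$$
Let $Z=z+\delta\xi$, $\bar x(z)=\mathbf Ex_Z$ and $\bar y(z)=\mathbf Ey_Z$. Then $z=\bar x+m\bar y$.

*Loss from smoothing.* Apply the supergradient inequality at $x_Z$, and then $a\cdot b\le\|a+b\|_2^2/4$:
$$U(\bar x)-\mathbf E\,U(x_Z)\le\mathbf E[y_Z\cdot(x_Z-\bar x)]=\frac1m\mathbf E[m(y_Z-\bar y)\cdot(x_Z-\bar x)]\le\frac{\mathbf E\|Z-z\|_2^2}{4m}.$$
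Each coordinate of $\xi$ has variance $\pi^2/4$, so the right side is at most $\delta^2=\alpha/4$. Jensen's inequality gives
$$\Psi(\bar q(z),\bar x(z))\ge\mathbf E\,\Psi(q_Z,x_Z)\ge U(\bar x(z))-\alpha/4.\tag{1}$$

*Reaching a given margin.* Put $x'=x+\frac\alpha8\mathbf 1\in[0,5/8]^m$. The map $z\mapsto x'+m\bar y(z)$ is continuous and sends the compact convex set $x'+mY$ into itself. By Brouwer's theorem it has a fixed point $z$. This point satisfies $\bar x(z)=x'$, $z\ge0$ and $\|z\|_1\le9m$.

*Reward and constraints.* Since $U(x')\ge u(x')$, inequality (1) gives $\Psi(\bar q,x')\ge u(x')-\alpha/4$. Lemma 2 gives $\Psi(\bar q,x')\le u(x')-4\operatorname{viol}(\bar q,x')$. So $\operatorname{viol}(\bar q,x')\le\alpha/16$, which is the claim for the constraints. Finally, by Lemma 2 again,
$$\langle r,\bar q\rangle/H\ge u(x')-\alpha/4\ge u(x)-3\alpha/4 .\qquad∎$$

### B.2 Proof of Lemma 6

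Write $G=\exp F_{s,a}$ and fix $c\in\mathcal C$. Then
$$G(c+\delta w)=\int\Big(q_t(s,a)+\frac{\eta H}{SA}\Big)\prod_{j=1}^mk\Big(\frac{c_j-t_j}\delta+w_j\Big)\frac{dt}{\delta^m}.$$
For real $\tau$ and complex $\zeta$,
$$\Big|\frac{\cosh(\tau+\zeta)}{\cosh\tau}-1\Big|=|\cosh\zeta-1+\tanh\tau\sinh\zeta|\le e^{|\zeta|}-1 .$$
For complex $w$ with $\|w\|_1<1/4$, a product of $m$ such ratios is therefore within $e^{1/4}-1<1/3$ of one. Its reciprocal is within $1/2$ of one.

Thus $G(c+\delta w)$ is holomorphic on this domain. The integrand is positive at $w=0$, so $|G(c+\delta w)/G(c)-1|\le1/2$. Hence $f(w)=\log(G(c+\delta w)/G(c))$ is holomorphic there, with $|f|\le1$.

Round $z$ down to $c\in\mathcal C$. Then $w=(z-c)/\delta$ has $\|w\|_1\le1/8$. Cauchy's estimate for $\zeta\mapsto f(\zeta w)$ on $|\zeta|<2$ bounds the homogeneous Taylor term of degree $j$ by $2^{-j}$. Truncation at degree $p$ therefore has error at most $2^{-p}\le\eta$.

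Let $\theta$ consist of the monomials in $z-c$ on the block of $c$, and of zeros elsewhere. This $\theta$ does not depend on $(s,a)$, and $\theta\cdot\Phi(s,a)$ is the truncated series. ∎

### B.3 The General Bound

Given $x\in[0,1/2]^m$, take $z$ from Lemma 5 and $\theta$ from Lemma 6. The weights $b=\exp(\theta\cdot\Phi)$ satisfy
$$\|b-\bar q(z)\|_1\le(e^\eta-1)(1+\eta)H+\eta H\le3\eta H .$$
By Lemma 3, each value of $\pi_\theta$ is within $6\eta H^2=\alpha\varphi/16$ of the corresponding value of $\bar q(z)$. The slack in Lemma 5 absorbs this error, so $\pi_\theta$ is acceptable at $\varphi x$.

To count features, use $\binom{m+n}m\le(e(m+n)/m)^m$. It gives $|\mathcal C|\le(e(1+144m/\sqrt\alpha))^m$, and each point contributes at most $(e(m+p)/m)^m$ features. The total is at most $(145e^2(m+p)/\sqrt\alpha)^m$, and $145e^2<1100$.

### B.4 One Constraint

Let $n=\lceil\sqrt{2/\alpha}\rceil$. By Lemma 2, the slopes of $u$ on $[0,3/4]$ lie in $[-4,0]$. For $j=0,\dots,n$, mark the point $3j/(4n)$ and a maximizer of $u(x)+4jx/n$ over $[0,3/4]$.

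An interval between consecutive marks has length at most $3/(4n)$, and the slope varies on it by at most $4/n$. A concave function exceeds its chord by at most a quarter of the product of these two quantities. So $u$ exceeds its interpolant at the marks by at most $3/(4n^2)\le\alpha/2$.

The attainable pairs $(J_g/\varphi,J_r/H)$ form a polygon whose vertices come from deterministic policies. The optimum at each mark lies on its boundary, and so is a convex combination of two vertices. Let $K$ be the convex hull of these vertices, of which there are at most $4(n+1)$.

For $x\in[0,1/2]$, put $x'=x+\alpha/16$. By interpolation, $K$ contains a point with first coordinate at least $x'$ and second coordinate at least $u(x')-\alpha/2\ge u(x)-3\alpha/4$. Moving upward, we may take this point on an edge of $K$, where a degenerate $K$ counts as one edge. Every policy with sufficiently close values is acceptable at $\varphi x$.

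Apply Lemma 4 to each edge and concatenate the features. This gives $d_\epsilon\le12(n+1)\le41/\sqrt\alpha$. ∎

## Appendix C: Proof of Theorem 2

The case $N=1$ is trivial. So assume $N\ge2$, which implies $\alpha<1/1100$.

### C.1 The Instance

A Euclidean ball of radius $\sqrt{16\alpha m}$ has volume at most $(32\pi e\alpha)^{m/2}$, and $128\pi e<1100$. By a maximal packing argument, $[0,1/2]^m$ contains a set $X$ of $N$ points with pairwise squared distances at least $16\alpha m$. The point $\mathbf 1$ is also at least this far from $X$. Call the points of $X\cup\{\mathbf 1\}$ *labels*.

Fix signs $\sigma(s,x)\in\{+,-\}$, indexed by start states $s$ and points $x\in X$. The initial distribution is uniform on the start states. The actions are $X\cup\{+,-\}$, and each label has an absorbing state.

- At a start state $s$, action $\pm$ leads to a state $(s,\pm)$. Every other action leads to label $\mathbf 1$.
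- At $(s,\pm)$, action $x$ leads to label $x$ if $\sigma(s,x)=\pm$. Every other action leads to label $\mathbf 1$.

At start states, $r=0$ and $g^i=\varphi/H$. Every other state-action pair determines the final label $\ell$, and pays
$$r=\frac{1-\|\ell\|_2^2/m}{2\gamma},\qquad g^i=\frac\varphi H\Big(1-\frac{1-\ell_i}\gamma\Big).$$
These payoffs lie in the required ranges because $\gamma\ge1/2$. Summing over time gives
$$J_r=\frac H2\Big(1-\frac{\mathbf E\|\ell\|_2^2}m\Big),\qquad J_{g^i}=\varphi\,\mathbf E\ell_i .$$
Always choosing label $\mathbf 1$ verifies Assumption 1.

### C.2 Analysis of Acceptable Policies

Fix $x\in X$. Label $x$ can be reached from every start state, so $v(\varphi x)\ge\frac H2(1-\|x\|_2^2/m)$. An acceptable policy or mixture at $\varphi x$ therefore has $\mathbf E\ell\ge x$ and $\mathbf E\|\ell\|_2^2\le\|x\|_2^2+2\alpha m$. Since $x\ge0$,
$$\mathbf E\|\ell-x\|_2^2=\mathbf E\|\ell\|_2^2-\|x\|_2^2-2x\cdot(\mathbf E\ell-x)\le2\alpha m .$$
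Hence $\Pr(\ell\ne x)\le1/8$. For a mixture, some component satisfies the same bound. Call its parameter $\theta_x$.

Reaching $x$ from $s$ requires the action $\sigma(s,x)$. By Markov's inequality, this action has probability above $1/2$ at no fewer than $3/4$ of the start states. At those states,
$$\operatorname{sign}\big(\text{logit}_{\theta_x}(s,+)-\text{logit}_{\theta_x}(s,-)\big)=\sigma(s,x).\tag{2}$$

### C.3 Part (a)

Use $N$ start states, which gives $4N+1$ states in total. For a log-linear class, the logit differences in (2) form an $N\times N$ matrix of rank at most $d$. We choose $\sigma$ by the counting argument of Alon, Frankl and Rödl (1985).

By Warren (1968), in the form given by Goldberg and Jerrum (1995), $M$ polynomials of degree at most $D$ in $k\le M$ variables have at most $(8eDM/k)^k$ sign patterns in $\{-,0,+\}^M$. We may assume $d_0=\lfloor N/200\rfloor\ge1$. The entries of a matrix of rank at most $d_0$ are quadratic in $2d_0N$ variables. Such matrices thus have at most
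$$(8eN/d_0)^{2d_0N}\le e^{0.09N^2}$$
sign patterns.

By Hoeffding's inequality, a uniformly random $\sigma$ agrees with a fixed pattern on at least $3/4$ of the entries with probability at most $e^{-N^2/8}$. By a union bound, some $\sigma$ has this much agreement with none of the patterns. For that $\sigma$, (2) forces $d>N/200$.

### C.4 Part (b)

Use one start state for each vector in $\{+,-\}^X$. Given the parameters $\theta_x$, each start state has a binary pattern recording which of its $N$ logit differences are positive. This pattern is a function of $(\Phi(s,+),\Phi(s,-))\in\mathbb R^{2d}$.

We count patterns layer by layer, as in Bartlett, Maiorov and Meir (1998). Once the activation pattern of the earlier layers is fixed, the next layer consists of at most $2NW$ affine functions on $\mathbb R^{2d}$. These have at most $(2NW+1)^{2d}$ positivity patterns. Including the output, there are at most $(2NW+1)^{2d(L+1)}$ patterns.

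By (2), the average Hamming distance between $\sigma(s,\cdot)$ and the pattern of $s$ is at most $N/4$. So at least a quarter of the start states have distance at most $N/3$. By Hoeffding's inequality, one pattern is this close to at most a fraction $e^{-N/18}$ of all sign vectors. Therefore $(2NW+1)^{2d(L+1)}\ge e^{N/18}/4$. ∎

## Appendix D: Proof of Theorem 3

Put $\beta=\varphi/H\le\alpha^{12}$, and let $n$ be the claimed lower bound. We may assume $n\ge2$, so $\alpha\le1/6000$. In this appendix $\mathrm i=\sqrt{-1}$.

### D.1 The Instance

There is one state, and there are $A=\lceil\beta^{-1/2}\rceil$ actions, identified with equally spaced angles $t$. For a distribution $b$ on the actions and for $\mu\in\mathbb C$, put
$$\mu(b)=2\sum_tb(t)e^{\mathrm it},\qquad b_\mu(t)=\frac{1+\operatorname{Re}(\mu e^{-\mathrm it})}A .$$
Then $\mu(b_\mu)=\mu$. The reward is $(1+\sin t)/2$, so $J_r/H=\frac12+\frac14\operatorname{Im}\mu(b)$. The $3A+1$ constraint values are
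$$2\varphi\operatorname{Re}\mu(b),\qquad\varphi\pm\frac H2\big(b(t)-b_{\mu(b)}(t)\big),\qquad\varphi+\frac H2\Big(b(t)-\frac\alpha A\Big).$$
Each is $H$ times the expectation under $b$ of a function bounded by one. If $|\mu|\le1-\alpha$, then $b_\mu$ gives the last $3A$ constraints a value of at least $\varphi$. In particular, $b_{1/2}$ verifies Assumption 1.

### D.2 Analysis of Acceptable Policies

For $j\in[n]$, let $a_j=\frac18+\frac j{8n}$. Suppose that $b_j=\pi_{\theta_j}$ is acceptable at $\kappa=2\varphi a_j$, and write $\mu_j=\mu(b_j)$.

Feasibility gives $\|b_j-b_{\mu_j}\|_\infty\le2\beta$, and $Ab_{\mu_j}(t)\ge\alpha-4\beta A$ for every action $t$. Hence
$$|\mu_j|\le\frac{1-\alpha+4\beta A}{\cos(\pi/A)}\le1-\frac\alpha2 .$$
Feasibility also gives $\operatorname{Re}\mu_j\ge a_j$. Comparing rewards with the policies $b_\mu$ gives
$$\operatorname{Im}\mu_j\ge\sqrt{(1-\alpha)^2-a_j^2}-4\alpha\ge\sqrt{1-a_j^2}-6\alpha .$$
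It follows that $1-|\mu_j|^2\le12\alpha$ and $\operatorname{Re}\mu_j\le a_j+48\alpha\le a_j+\frac1{16n}$. Thus $|\mu_j-\mu_l|\ge|j-l|/(16n)$.

Define $\omega_j$ in the open unit disk by $\mu_j=-2\omega_j/(1+|\omega_j|^2)$. The map $\omega\mapsto\mu$ is $2$-Lipschitz, and $\sqrt{1-|\mu|^2}=(1-|\omega|^2)/(1+|\omega|^2)$. Therefore
$$|\omega_j-\omega_l|\ge\frac{|j-l|}{32n},\qquad1-|\omega_j|^2\le7\sqrt\alpha .\tag{3}$$
Moreover,
$$f_j(t):=\log\big(1+\operatorname{Re}(\mu_je^{-\mathrm it})\big)=\log|1-\omega_je^{-\mathrm it}|^2+\text{const}.$$

### D.3 Final Bound

Suppose $d<n$. Then $\sum_lc_l\theta_l=0$ for some real coefficients with $\max_l|c_l|=1$. Fix $j$ with $|c_j|=1$. The function $\sum_lc_l\log b_l(t)$ is constant on the actions.

On the actions we have $|\log(Ab_l)-f_l|\le8\beta A/\alpha$, and on the whole circle $|f_l'|\le2/\alpha$. So $G=\sum_lc_lf_l$ satisfies, for some constant $G_0$,
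$$\sup_t|G(t)-G_0|\le\frac n\alpha\Big(8\beta A+\frac{2\pi}A\Big)\le\frac{16n\sqrt\beta}\alpha .\tag{4}$$

We test $G$ against a Blaschke product, as is standard in interpolation theory (Garnett 1981). Let
$$B(\zeta)=\zeta\prod_{l\ne j}\frac{\zeta-\omega_l}{1-\bar\omega_l\zeta}.$$
For $|\omega|<1$, the expansion $\log|1-\omega e^{-\mathrm it}|^2=-2\operatorname{Re}\sum_{k\ge1}\omega^ke^{-\mathrm ikt}/k$ and $B(0)=0$ give
$$\frac1{2\pi}\int_0^{2\pi}\log|1-\omega e^{-\mathrm it}|^2\,e^{\mathrm it}B'(e^{\mathrm it})\,dt=-B(\omega).$$
This functional vanishes on constants, so its value on $G-G_0$ is $-c_jB(\omega_j)$. A Blaschke product of degree $n$ has $\frac1{2\pi}\int_0^{2\pi}|B'(e^{\mathrm it})|\,dt=n$. Using (4), $n\le1/(3000\alpha)$ and $\alpha^3\ge\beta^{1/4}$, we get
$$|B(\omega_j)|\le16n^2\sqrt\beta/\alpha\le\tfrac12\beta^{1/4}.\tag{5}$$

For a lower bound, put $K=224n\sqrt\alpha$ and use the identity
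$$|1-\bar\omega_l\omega_j|^2=|\omega_j-\omega_l|^2+(1-|\omega_j|^2)(1-|\omega_l|^2).$$
Together with (3), it gives
$$\frac{|\omega_j|^2}{|B(\omega_j)|^2}\le\prod_{k\ge1}\Big(1+\frac{K^2}{k^2}\Big)^2=\Big(\frac{\sinh\pi K}{\pi K}\Big)^2\le e^{2\pi K}.$$
We have $|\omega_j|\ge1/2$, and the choice of $n$ gives $\pi K\le\frac{224\pi}{3000}\log\frac1\beta<\frac14\log\frac1\beta$. Hence $|B(\omega_j)|>\frac12\beta^{1/4}$, which contradicts (5). Therefore $d\ge n$. ∎
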